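\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}

\title{Regret Circuits by Separation:\\ A Short Proof that Regret Minimizers Compose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret minimizers for simple convex sets can be wired together into regret
minimizers for their products, affine images, convex hulls and intersections.
In this paper we give a short, self-contained proof of this calculus, which is
due to Farina, Kroer and Sandholm, including its rule for Lagrangian relaxation.
The new argument concerns intersection, the most involved rule. Earlier proofs
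design a penalty for infeasible decisions, and then check that it is neither too
small nor too large. We instead separate a convex set from a cone. One side of
the separating hyperplane gives the regret bound, and the other gives the bound
on the size of the losses. For Bregman projections generated by a
$\mu$-strongly convex and $\beta$-smooth function, this also lowers the factor
by which losses can grow from $1+\beta/\mu$ to $\sqrt{\beta/\mu}$, at the same
computational cost. Each of the other rules follows by summing one line over
time.
\end{abstract}

\section{Introduction}

\emph{Counterfactual regret minimization (CFR)} \citep{Zinkevich07} solves a
zero-sum \emph{extensive-form game (EFG)} by placing a small regret minimizer at
every decision point. Its variants underlie landmark results in computer poker
\citep{Bowling15,Brown18}. \citet{FKS19} explained this decomposition without
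reference to games. Their main result is a \emph{calculus}: if a convex set is
built from simpler ones by Cartesian products, affine maps, convex hulls and
intersections, then black-box regret minimizers for the pieces can be wired into
a \emph{regret circuit} that minimizes regret on the whole. The calculus also
has a Lagrangian rule, their Theorem~2, which enforces a constraint
approximately.

The rule that takes the most work is intersection. The black box proposes a
point $x$ that may be infeasible, and the circuit plays a projection $p$ of $x$.
The circuit must then return to the black box a loss that accounts for the
regret of $p$ and is not much larger than the true loss. The ratio of the two
norms is the \emph{dilation}. \citet{FKS19} use Bregman projections, and add a
linear penalty with a carefully chosen multiplier.
\citet[Theorem~12.11]{Orabona} presents that construction for arbitrary norms,
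with dilation $1+\beta/\mu$. For nearest-point projections, \citet{CO18} had
earlier obtained dilation $2$ by a short argument that uses the distance to the
feasible set as the penalty. \citet{Cutkosky20} removed the dilation in the
Euclidean case, and \citet{Mhammedi22} adapted the method to gauge projections.
Each of these constructions starts from a penalty tailored to its projection.

In this paper we show that no penalty has to be designed. A suitable loss with
dilation $c$ always exists if, and only if,
\[
  \|p-z\|\le c\,\|x-z\|\qquad\text{for every feasible } z .
\]
The proof is one application of the separating hyperplane theorem
(Lemma~\ref{lem:sep}). For a Bregman projection the condition is checked in one
line, with $c=\sqrt{\beta/\mu}$, and this proves the intersection rule. The
separation step is a classical Hahn--Banach ``sandwich'' argument in the style
of \citet{MO53}. With $c=1$, the condition is the Fej\'er property used inside
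the analysis of online gradient descent \citep{Zinkevich03,GK22}. What is new,
to our knowledge, is the observation that this condition alone suffices for an
arbitrary black box, together with the resulting proof and constant.

We prove the whole calculus. Theorem~\ref{thm:enlarge} covers products, affine
maps, Minkowski sums and convex hulls, Theorem~\ref{thm:lagr} is the Lagrangian
rule, and Theorem~\ref{thm:inter} is the intersection rule. The first two
theorems already had elementary proofs (see also the lecture notes of
\citealp{Farina21}). We shorten the original proofs by the standard practice of
fixing a comparator and arguing one round at a time, and we claim no new idea
for them. As applications, we recover CFR and its variants with strategy
constraints.

\section{Regret Minimization}

We work in $\R^n$ with an arbitrary norm. Linear functions and gradients are
measured in the dual norm, so that $\ell(v)\le\|\ell\|\,\|v\|$. At each time
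$t$, a device outputs a decision $x^t$ in a nonempty convex compact set $\cX$,
and then observes a linear loss $\ell^t$, which may depend on $x^1,\dots,x^t$.
Its \emph{cumulative regret} is
\begin{equation}\label{eq:regret}
  R^T_{\cX} := \max_{z\in\cX}\ \sum_{t=1}^T \ell^t(x^t-z).
\end{equation}
The device is a \emph{regret minimizer} for $\cX$ if $R^T_\cX\le o(T)$ whenever
the losses are uniformly bounded.\footnote{Regret can be negative, so Hannan
consistency is understood as an upper bound. \citet{FKS19} write
$R^T_{(\cX,\mathcal L)}$ for our $R^T_\cX$.} When several devices are wired
together, the regret of each is measured on the losses that it observes.

\subsection{Convex Loss Functions}

As is well known, linear losses suffice \citep{Zinkevich03}. If $f^t$ is convex
and $\ell^t$ is a subgradient of $f^t$ at $x^t$, then
$f^t(x^t)-f^t(z)\le\ell^t(x^t-z)$, so \eqref{eq:regret} also bounds the regret
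on the losses $f^t$.

\subsection{Three Facts from Convex Analysis}

We will use the following textbook facts. In the last two, $f$ is
differentiable.
\begin{itemize}
\item \emph{Separation.} If a nonempty convex set $S\subseteq\R^m$ is disjoint
from a nonempty open convex cone $K$, then some linear function is nonpositive
on $S$ and positive on $K$ \citep[Theorems~11.3 and~11.7]{Rockafellar70}.
\item \emph{Growth.} If $f$ is $\mu$-strongly convex and $p$ minimizes $f$ on a
convex set $\cZ$, then $f(z)-f(p)\ge\frac\mu2\|z-p\|^2$ for all $z\in\cZ$.
Indeed, the term $\langle\nabla f(p),z-p\rangle$ in the definition of strong
convexity is nonnegative.
\item \emph{Smoothness.} If $f$ is $\beta$-smooth, meaning that $\nabla f$ is
$\beta$-Lipschitz, then integrating along a segment gives
$f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\frac\beta2\|z-x\|^2$.
\end{itemize}

\section{Regret Circuits from Separating Hyperplanes}

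Suppose that we have a regret minimizer for $\cX$ and want one for a nonempty
closed convex subset $\cZ$. The circuit of Figure~\ref{fig:circuit} replaces
each decision $x^t$ by a point $p^t\in\cZ$, and each loss $\ell^t$ by a loss
$\tilde\ell^t$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
  \node[draw,thick,minimum size=3mm] (a) at (0,0) {};
  \node[draw,thick,minimum width=16mm,minimum height=9mm] (b) at (2.6,0) {$\cX$};
  \node[draw,thick,circle,minimum size=3mm] (c) at (5.2,0) {};
  \draw[red,->] (-1.6,0) -- node[above,black]{$\ell^{t-1}$} (a);
  \draw[red,->] (a) -- node[above,black]{$\tilde\ell^{t-1}$} (b);
  \draw[blue,->] (b) -- node[above,black]{$x^t$} (c);
  \draw[blue,->] (c) -- node[above,black]{$p^t$} (6.8,0);
  \draw[blue,dashed,->] (4.2,0) -- (4.2,-.9)
     -- node[below,black]{$x^{t-1}$} (0,-.9) -- (a);
\end{tikzpicture}
\caption{A circuit for $\cZ\subseteq\cX$. Once the round node has been chosen,
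Lemma~\ref{lem:sep} supplies the square node.}
\label{fig:circuit}
\end{figure}

By \eqref{eq:regret}, the circuit satisfies $R^T_\cZ\le R^T_\cX$ provided that
in every round, omitting the time index,
\begin{equation}\label{eq:dom}
  \ell(p-z)\le\tilde\ell(x-z)\qquad\forall z\in\cZ .
\end{equation}
The next lemma says exactly when a small such $\tilde\ell$ can be found.

\begin{lemma}\label{lem:sep}
Let $\cZ\subseteq\R^n$ be nonempty and convex, let $x,p\in\R^n$, and let $c>0$.
If
\begin{equation}\label{eq:dist}
  \|p-z\|\le c\,\|x-z\|\qquad\forall z\in\cZ,
\end{equation}
then for every linear $\ell$ there is a linear $\tilde\ell$ that satisfies
\eqref{eq:dom} and $\|\tilde\ell\|\le c\,\|\ell\|$. The converse also holds.
\end{lemma}

\begin{proof}
By \eqref{eq:dist}, the convex set $S$ and the open convex cone $K$ given by
\[
  S=\{(x-z,\ \ell(p-z)) : z\in\cZ\},\qquad
  K=\{(v,s)\in\R^n\times\R : s>c\,\|\ell\|\,\|v\|\}
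\]
are disjoint. Take a linear function that is nonpositive on $S$ and positive on
$K$. Since $(0,1)\in K$, we can scale it to have the form
$(v,s)\mapsto s-\tilde\ell(v)$. Its sign on $S$ is \eqref{eq:dom}, and its sign
on $K$ gives $\|\tilde\ell\|\le c\,\|\ell\|$.

For the converse, given $z\in\cZ$, pick $\ell$ of norm one with
$\ell(p-z)=\|p-z\|$. Then $\|p-z\|\le\tilde\ell(x-z)\le c\,\|x-z\|$.
\end{proof}

\section{Circuits for Operations that Enlarge or Transform Sets}

The circuits in this section are those of \citet{FKS19}. Each is analyzed by
summing one identity over $t$.

\subsection{Cartesian Product}

Output $(x^t,y^t)$, and pass $\ell^t(\cdot,0)$ and $\ell^t(0,\cdot)$ to the
devices for $\cX$ and $\cY$. Then
\[
  \ell^t\big((x^t,y^t)-(x,y)\big)=\ell^t(x^t-x,0)+\ell^t(0,y^t-y).
\]
Summing, and maximizing over $x\in\cX$ and $y\in\cY$, gives
$R^T_{\cX\times\cY}=R^T_\cX+R^T_\cY$.

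\subsection{Affine Image and Minkowski Sum}

Let $A(x)=Mx+b$. Output $A(x^t)$, and pass $\ell^t\circ M$ to the device for
$\cX$. Then
\[
  \ell^t\big(A(x^t)-A(x)\big)=(\ell^t\circ M)(x^t-x),
\]
so $R^T_{A(\cX)}=R^T_\cX$. The Minkowski sum $\cX+\cY$ is the image of
$\cX\times\cY$ under $(x,y)\mapsto x+y$.

\subsection{Convex Hull}

Take devices for $\cX_1,\dots,\cX_m$, with decisions $x_i^t$, and a device for
the simplex $\Delta^m=\co\{e_1,\dots,e_m\}$, with decisions $\lambda^t$. Output
$w^t=\sum_i\lambda^t_ix^t_i$. Pass $\ell^t$ to the device for each $\cX_i$, and
pass $\ell^t_\Delta:\lambda\mapsto\sum_i\lambda_i\ell^t(x^t_i)$ to the device
for the simplex. The linear function $\sum_{t\le T}\ell^t$ attains its minimum
over the hull at a point $z$ of some $\cX_i$, and
\[
  \ell^t(w^t-z)=\ell^t_\Delta(\lambda^t-e_i)+\ell^t(x^t_i-z).
\]
Summing bounds the regret by $R^T_{\Delta^m}+R^T_{\cX_i}$. This is the familiar
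split into the regret of a master algorithm and that of one expert (e.g.,
\citealp{vEK16}). When every $\cX_i$ is a single point, the second term
vanishes and we obtain the rule for $V$-polytopes.

All of these circuits turn bounded losses into bounded losses, the last one
because the $\cX_i$ are compact. We have therefore proved the following.

\begin{theorem}\label{thm:enlarge}
The circuits above satisfy
\begin{gather*}
  R^T_{\cX\times\cY}=R^T_\cX+R^T_\cY,\qquad
  R^T_{A(\cX)}=R^T_\cX,\qquad
  R^T_{\cX+\cY}=R^T_\cX+R^T_\cY,\\
  R^T_{\co\{\cX_1,\dots,\cX_m\}}\le R^T_{\Delta^m}+\max_i R^T_{\cX_i}.
\end{gather*}
Each is a regret minimizer whenever its components are.
\end{theorem}

\section{Application: Recovering CFR}

Consider a player with perfect recall in an EFG. For an action $a$ at an
information set $I$, let $C(I,a)$ be the set of information sets at which the
player can act next. The sequence-form strategies from $I$ onward form the set
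\[
  \cX_I=\co\Big\{\iota_a\Big(\prod_{J\in C(I,a)}\cX_J\Big):
      a\text{ is an action at }I\Big\}.
\]
Here the affine map $\iota_a$ writes $1$ in coordinate $(I,a)$, its argument in
the coordinates below $(I,a)$, and $0$ elsewhere. An empty product is a point.
The player's strategy space $\cX$ is the product of the topmost sets $\cX_I$.

The corresponding circuit has one simplex device for each $I$. Write
$\lambda_I^t$ for its decision and $R_I^T$ for its regret. The loss that it
observes for action $a$ is
\[
  v^t_{I,a}=\ell^t_{I,a}+\sum_{J\in C(I,a)}\sum_b\lambda^t_{J,b}\,v^t_{J,b},
\]
where $\ell^t_{I,a}$ is the $(I,a)$ coefficient of $\ell^t$. When $\ell^t$ is
the expected loss against the opponent's current strategy, this is the recursion
for negated counterfactual values, so the circuit is CFR.
Theorem~\ref{thm:enlarge} gives
$R^T_{\cX_I}\le R^T_I+\max_a\sum_{J\in C(I,a)}R^T_{\cX_J}$, and induction yields
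the bound of \citet{Zinkevich07}:
\begin{equation}\label{eq:cfr}
  R^T_\cX\le\sum_I\max\{0,R^T_I\}.
\end{equation}

\section{Circuits for Operations that Constrain Sets}

\subsection{Lagrangian Relaxation}

Let $g$ be convex, and suppose that $\cX_g=\{x\in\cX:g(x)\le0\}$ is nonempty.
We take $g$ to be finite on a neighborhood of $\cX$, so that its subgradients on
$\cX$ exist and are bounded.\footnote{Boundedness serves only to ensure that the
black box has sublinear regret. The finite-time inequalities below do not use
it.} Let $s^t$ be a subgradient of $g$ at $x^t$ if $g(x^t)>0$, and let $s^t=0$
otherwise. The Lagrangian circuit of \citet{FKS19} outputs $x^t$ unchanged, and
passes the loss $\ell^t+\gamma^t\langle s^t,\cdot\rangle$ to the device for
$\cX$. The weights $\gamma^t\ge0$ may be chosen adaptively.

Write $g^+=\max\{0,g\}$ and fix $z\in\cX_g$. Then
$g^+(x^t)\le\langle s^t,x^t-z\rangle$, because either both sides are zero or
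$0<g(x^t)\le g(x^t)-g(z)\le\langle s^t,x^t-z\rangle$. Hence, by
\eqref{eq:regret},
\begin{equation}\label{eq:lagr}
  \sum_{t=1}^T\ell^t(x^t-z)+\sum_{t=1}^T\gamma^tg^+(x^t)\le R^T_\cX .
\end{equation}
The second sum is nonnegative, so the first is at most $R^T_\cX$. If $L>0$
bounds the norms of the $\ell^t$ and $D>0$ bounds the diameter of $\cX$, then
the first sum is at least $-TLD$, so the second is at most $TLD+R^T_\cX$. By
convexity of $g$, we obtain the following statement, which contains Theorem~2 of
\citet{FKS19}.

\begin{theorem}\label{thm:lagr}
If $\Gamma=\sum_{t=1}^T\gamma^t>0$, the Lagrangian circuit satisfies
\[
  \max_{z\in\cX_g}\sum_{t=1}^T\ell^t(x^t-z)\le R^T_\cX,\qquad
  g\Big(\frac1\Gamma\sum_{t=1}^T\gamma^tx^t\Big)\le\frac{TLD+R^T_\cX}{\Gamma}.
\]
In particular, if the device for $\cX$ is a regret minimizer and
$\gamma^t=\kappa LD$ for a constant $\kappa>0$, then the regret against $\cX_g$
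is at most $o(T)$, and $g\big(\frac1T\sum_{t=1}^Tx^t\big)\le1/\kappa+o(1)$.
\end{theorem}

\subsection{Intersection via Projection}\label{sec:inter}

Let $\cY$ be closed and convex, with $\cZ=\cX\cap\cY\ne\emptyset$. Let
$d:\R^n\to\R$ be $\mu$-strongly convex and $\beta$-smooth, where
$0<\mu\le\beta$, and let
\[
  B(z\,\|\,x)=d(z)-d(x)-\langle\nabla d(x),z-x\rangle\ \ge 0
\]
be its Bregman divergence. When the device for $\cX$ proposes $x$, the circuit
outputs the \emph{Bregman projection} $p$ of $x$, that is, the minimizer over
$\cZ$ of the $\mu$-strongly convex function $B(\cdot\,\|\,x)$. By growth and
smoothness, every $z\in\cZ$ satisfies
\begin{equation}\label{eq:breg}
  \frac\mu2\|p-z\|^2\ \le\ B(z\,\|\,x)\ \le\ \frac\beta2\|x-z\|^2 .
\end{equation}
This is \eqref{eq:dist} with $c=\sqrt{\beta/\mu}$. When the loss $\ell$ arrives,
the circuit passes on the loss $\tilde\ell$ given by Lemma~\ref{lem:sep}. That
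completes the proof of the intersection rule.

\begin{theorem}\label{thm:inter}
The circuit outputs a point of $\cX\cap\cY$ in every round, and for all $t$ and
$T$,
\[
  R^T_{\cX\cap\cY}\le R^T_\cX,\qquad
  \|\tilde\ell^t\|\le\sqrt{\beta/\mu}\;\|\ell^t\| .
\]
It is therefore a regret minimizer whenever the device for $\cX$ is one.
\end{theorem}

\subsection{Computing the Loss}\label{sec:formula}

The proof of Theorem~\ref{thm:inter} needs no formula for $\tilde\ell$, but an
implementation does. We can read one off by applying the same proof to a
half-space.

If $x=p$, take $\tilde\ell=\ell$. Otherwise let $\nu=\nabla d(x)-\nabla d(p)$,
viewed as a linear function, so that $\nu(x-p)\ge\mu\|x-p\|^2>0$. Let
$\cH=\{z:\nu(z-p)\le0\}$. Since $-\nu$ is the gradient of $B(\cdot\,\|\,x)$ at
$p$, we have $\cZ\subseteq\cH$, and $p$ is also the projection of $x$ onto
$\cH$. With $\cH$ in place of $\cZ$, condition \eqref{eq:dom} reads
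\[
  (\tilde\ell-\ell)(x-z)\ge\ell(p-x)\qquad\forall z\in\cH .
\]
The only linear functions bounded above on $\cH$ are the nonnegative multiples
of $\nu$, and these attain their maximum at $p$. So the solutions are exactly
the functions $\ell+\alpha\nu$ with
\begin{equation}\label{eq:alpha}
  \alpha\ \ge\ \alpha_0:=\frac{\max\{0,\ell(p-x)\}}{\nu(x-p)} .
\end{equation}
By \eqref{eq:breg} and Lemma~\ref{lem:sep}, both applied to $\cH$, some solution
lies in the ball of radius $\sqrt{\beta/\mu}\,\|\ell\|$ about the origin. That
ball also contains $\ell$, and hence it contains $\ell+\alpha_0\nu$, which lies
between the two. Thus \emph{Theorem~\ref{thm:inter} holds with
$\tilde\ell=\ell+\alpha_0\nu$}. Each round costs one projection and two
gradients of $d$, as in the original circuit.

\paragraph{The original multipliers.}
\citet{FKS19} use $\alpha=\max\{0,\ell(p-x)\}/(\mu\|x-p\|^2)$. This is at least
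$\alpha_0$, so their regret bound follows from \eqref{eq:alpha}. Their choice
has $\alpha\|\nu\|\le(\beta/\mu)\|\ell\|$, which gives the known dilation
$1+\beta/\mu$.\footnote{They state the constant as $\beta(1+\mu)/\mu$, which is
at least $1+\beta/\mu$ when $\beta\ge1$. Both constants exceed
$\sqrt{\beta/\mu}$ for all $0<\mu\le\beta$.} They also allow any multipliers
$\alpha^t\ge0$ with
$\sum_t\alpha^t\mu\|x^t-p^t\|^2\ge\sum_t\ell^t(p^t-x^t)$. As in their argument,
this version follows by summing over $t$ the inequality
\[
  (\ell+\alpha\nu)(x-z)-\ell(p-z)\ \ge\ \alpha\mu\|x-p\|^2-\ell(p-x)
  \qquad\forall z\in\cH .
\]

\subsection{Comparison with Earlier Proofs}

The proof of Theorem~\ref{thm:inter} consists of the first paragraph of the
proof of Lemma~\ref{lem:sep} and the single line \eqref{eq:breg}. The penalty
approach to Bregman projections must introduce a penalty direction and a
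multiplier defined by cases, and verify the regret bound for them. Because the
multiplier can blow up as $x$ approaches $\cZ$, it then needs a second estimate
to show that the losses stay bounded. None of these steps occurs in our proof,
where both bounds come from the same hyperplane. A multiplier appears only
afterwards, in Section~\ref{sec:formula}, as the solution of a linear
inequality.

The argument of \citet{CO18} is also short, but it is stated for nearest-point
projections. It first shows that the distance to $\cZ$ is convex and Lipschitz,
and then takes a subgradient of it, whose existence is itself a separation
statement. Lemma~\ref{lem:sep} dispenses with the auxiliary function, and it
accounts for the known constants without a separate construction for each:
\begin{itemize}
\item If $p$ is a point of $\cZ$ nearest to $x$, in any norm, then
$\|p-z\|\le\|p-x\|+\|x-z\|\le2\|x-z\|$. This gives the factor $2$ of
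\citet{CO18} in finite dimension.
\item For the Euclidean projection we have $\beta=\mu$, so $c=1$. This is the
guarantee of \citet{Cutkosky20}, and $\ell+\alpha_0\nu$ is then his corrected
gradient.
\end{itemize}

Finally, the converse in Lemma~\ref{lem:sep} shows that the short proof loses
little. In the Euclidean plane let $d(u)=\frac12(u_1^2+k^2u_2^2)$ with $k\ge1$,
so that $\sqrt{\beta/\mu}=k$. Let $\cZ$ be the segment from $0$ to $z=(k,1)$,
and let $x=(k,-1)$. Since $B(\theta z\,\|\,x)=k^2(1+\theta^2)$, the projection
is $p=0$, and $\|p-z\|/\|x-z\|>k/2$. So, among circuits that play the Bregman
projection and satisfy \eqref{eq:dom} in every round, the dilation in
Theorem~\ref{thm:inter} is optimal up to a factor of $2$.

\section{Application: CFR with Strategy Constraints}

Let $\cX$ be a player's strategy space, and suppose that strategies must obey a
convex constraint $g(x)\le0$ that may couple different information sets, as in
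\citet{Davis19}. Using CFR as the black box recovers both algorithms that
\citet{FKS19} give for this problem. Theorem~\ref{thm:lagr} needs no projection
and makes the average strategy approximately feasible.
Theorem~\ref{thm:inter} needs one projection per round and makes every strategy
feasible. In both cases the regret against feasible strategies is at most the
right-hand side of \eqref{eq:cfr}, evaluated on the modified losses. These
losses are bounded, so regret matching \citep{Hart00} at every information set
gives regret $O(\sqrt T)$.

\section{Conclusion and Future Research}

We proved the calculus of regret circuits with one identity for each enlarging
operation, one subgradient inequality for Lagrangian relaxation, and one
separating hyperplane for intersection. The last argument uses the projection
only through the distance condition \eqref{eq:dist}. By the triangle inequality,
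any feasible point within $\rho$ times the minimum distance from $x$ meets that
condition with $c=1+\rho$. For such approximate projections
Lemma~\ref{lem:sep} still guarantees that a suitable loss exists, but the
formula of Section~\ref{sec:formula} need not apply. It would be useful to
identify constrained strategy spaces on which both the point and the loss can be
computed faster than an exact projection.

\end{document}
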